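# Limits to regression from group testing data with overlapping and sequential pools

Claude

*Autonomous unpublished manuscript*

## Summary

We bound the information that $J$ binary pooled tests carry about a conditional probability of infection not exceeding $\delta\le 1/4$. The pools may have any sizes, overlap and be chosen sequentially. If they are formed without using the covariates, the Fisher information about covariate effects, at fixed overall prevalence, is at most that in the covariates of $J/\log_2\{(1-\delta)/\delta\}$ diagnosed cases. With perfect tests, prevalence of order $\delta$, and enough tests and specimens, binary search attains this bound as $\delta\to0$. If each specimen can enter only $r\le\log(1/\delta)$ pools, the bound falls to order $J\delta^{1/r}/r$ cases. We then allow pooling based on the covariates of all $N\ge\max(J,1/\delta)$ individuals. For sub-Gaussian scores, and tests that respond only to whether a pool contains a case, the corresponding bound on the trace of the information still holds, up to a constant factor and an added term of order $J\log N$ that does not grow with the dimension. For perfect tests we deduce the minimax rate over covariate-blind designs for Hölder regression, and over all designs for the index of a monotone Gaussian single-index model of sufficiently high dimension.

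*Some key words:* Array testing; Fisher information; Homogeneous pooling; Minimax rate; Optimal design; Single-index model.

## 1. Introduction

Pooled testing has two distinct uses. The first, due to Dorfman (1943), is to find out which individuals are infected. The second is to estimate features of the population without diagnosing anyone (Sobel & Elashoff, 1975; Swallow, 1985). For an overall prevalence $\bar p$, estimation is much the cheaper task. Testing $J$ disjoint pools of size about $1/\bar p$ gives a relative mean squared error of order $1/J$, whereas testing $J$ individuals gives $1/(J\bar p)$.

A large literature extends this idea to the regression function $p(x)=\mathrm{pr}(Y=1\mid X=x)$, where $Y$ is the infection status and $X$ is a vector of covariates. Vansteelandt et al. (2000) and Xie (2001) treated parametric models, and Delaigle & Meister (2011) gave a nonparametric estimator for randomly formed pools. Delaigle, Hall & Wishart (2014) observed that random pools of different sizes are not equally informative, derived optimal weights for them, and treated multivariate covariates through a single-index model. Retests, dilution and variable selection have been considered by, among others, Zhang et al. (2013), McMahan et al. (2013), Wang et al. (2014), Gregory et al. (2019) and Yang & Hong (2026). Pooling individuals with similar covariates can be much better than pooling at random (Vansteelandt et al., 2000; Bilder & Tebbs, 2009; Delaigle & Hall, 2012).

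These papers analyse given designs, or compare a few of them. The work of Delaigle et al. (2014) suggests two questions that such comparisons cannot settle. How much can random pools reveal about $p$ if the design, and not just the weighting, is optimised? And when there are so many covariates that a single-index model is needed, is it still worth using them to form the pools?

We study both questions when $p\le\delta\le1/4$, there are $N$ specimens and $J$ tests, and each specimen can enter at most $r$ pools. The answers involve

$$
\lambda_r=\max_{1\le t\le r}\frac{\delta^{1/t}}{t}
=\begin{cases}\delta^{1/r}/r, & r\le\log(1/\delta),\\ 1/\{e\log(1/\delta)\}, & r>\log(1/\delta),\end{cases}
\qquad \nu_r=\min(N\delta,\,J\lambda_r). \tag{1}
$$

Call an infected individual a case. When the prevalence is of order $\delta$ and tests are perfect, $\nu_r$ is the order of the number of cases diagnosed by an array test with these resources.

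Theorem 1 shows that no design that ignores the covariates yields more information about covariate effects than a constant times $\nu_r$ diagnosed cases. This holds in every smooth parametric submodel, in all directions that leave the prevalence unchanged, and for any binary assay. Without a limit on $r$ we find the asymptotically exact constant. In this sense regression, unlike prevalence estimation, is as hard as diagnosis.

Theorem 2 treats designs that use the covariates in an arbitrary way. It assumes sub-Gaussian scores, $N\ge\max(J,1/\delta)$, and tests that respond only to whether a pool contains a case. The $l$th largest eigenvalue of the information matrix is then at most of order $J(\lambda_r+l^{-1}\log N)$. Homogeneous pooling therefore has a curse of dimensionality of its own, which a single-index structure does not remove. Consider a monotone single-index model with $d\ge\log N$ Gaussian covariates and perfect tests, and let $N\delta\ge\max(J,N^{\xi})$ for a fixed $\xi>0$. We show that the minimax squared error for the index, over all designs and estimators, is of exact order

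$$
\min\left\{1,\ \frac{d}{J(\lambda_r+d^{-1}\log N)}\right\}.
$$

The quantity $\lambda_r$ is familiar from the theory of diagnosis, reviewed by Aldridge et al. (2019). Gandikota et al. (2019), Tan & Scarlett (2020) and Gebhard et al. (2022) showed that it governs recovery of the infected set when specimens are finitely divisible, and Bshouty (2026) bounds the number of tests needed to find a prescribed number of cases. Those results do not constrain regression, since an estimator may accumulate weak evidence on many individuals while diagnosing none. Closer in spirit are bounds on inference about dependence under communication constraints (Ahlswede & Csiszár, 1986; Hadar et al., 2019). They charge for communication in both directions, or allow only one direction, whereas here the instructions sent to the laboratory are free. For regression itself, Delaigle & Hall (2012) gave a lower bound for a given homogeneous design, and their Section 3.4 exhibits the order $J\delta$ for one estimator based on disjoint random pools. We know of no earlier counterpart of the results below for general overlapping and sequential designs.

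Section 2 describes the designs and estimators. Information bounds are given in Section 3, minimax rates in Section 4, and results for imperfect tests in Section 5. Proofs are in the Appendix.

## 2. Methodology

### 2·1. Designs and assays

Let $(X_i,Y_i)$ $(i=1,\ldots,N)$ be independent copies of $(X,Y)$. Throughout, $p(x)\le\delta\le1/4$, and we write $\bar p=E\{p(X)\}$ and $q_0=1-\bar p$. All the covariates are available when the data are analysed.

A *design* chooses pools $S_1,\ldots,S_J\subseteq\{1,\ldots,N\}$ in turn and obtains results $T_1,\ldots,T_J\in\{0,1\}$. The pool $S_j$, which may be empty, can depend on $X_1,\ldots,X_N$, on $T_1,\ldots,T_{j-1}$ and on auxiliary randomisation. In an *$r$-design*, no individual belongs to more than $r$ pools. A design is *blind* if it does not use the covariates. The designs of Delaigle et al. (2014) are blind with $r=1$, Dorfman's procedure has $r=2$, and $r\ge J$ imposes no restriction.

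Let $\omega$ comprise the auxiliary randomisation and any noise in the assay. It is independent of the sample, and its law does not depend on $p$. We distinguish three kinds of assay.

In a *general* assay, $T_j$ is any function of $S_j$, $(Y_i)_{i\in S_j}$, the earlier results and $\omega$. This covers dilution and dependent errors. In a *Boolean* assay, that function depends on the statuses only through $Y_j^*=\max_{i\in S_j}Y_i$; error rates may still vary with pool size. The assay is *perfect* if $T_j=Y_j^*$. The rest of this section concerns perfect assays.

### 2·2. Two blind designs

The *array design* uses the multidimensional arrays of Phatarfod & Sudbury (1994) and Berger et al. (2000), without retesting. Put

$$
n=\lfloor1/\delta\rfloor,\qquad t=\min\{r,\lfloor\log(1/\delta)\rfloor\},\qquad G=\lfloor\nu_r/6\rfloor .
$$

Form $G$ disjoint groups of $n$ individuals. Place the members of each group in distinct cells of a $t$-dimensional array of side $\lceil n^{1/t}\rceil$, and test every slice obtained by fixing one coordinate. Each individual enters $t\le r$ pools. Each group needs at most $2t\delta^{-1/t}\le2e/\lambda_r$ tests, so both budgets are respected.

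A group has no case exactly when all its slices are negative. It has a single case exactly when one slice in each direction is positive, and those slices locate the case. From a group with a single case, keep the pair $(X^\circ,Y^\circ)$ of that case. From a group with no case, keep the pair of its first member. Discard the other groups.

With respect to the law of $X$, the outcomes $(x,1)$ and $(x,0)$ have densities $nq_0^{n-1}p(x)$ and $q_0^{n-1}\{1-p(x)\}$. Moreover $q_0^{n-1}\ge(1-\delta)^{1/\delta-1}\ge1/e$. Thus each group is kept with probability at least $1/e$, and the pairs kept form a random sample with

$$
\eta(x)=\mathrm{pr}(Y^\circ=1\mid X^\circ=x)=\frac{np(x)}{1+(n-1)p(x)}. \tag{2}
$$

As in case-control sampling (Prentice & Pyke, 1979), the log odds are shifted by a constant. Here the constant is $\log n$, which is known. Any estimator $\hat\eta$ for ordinary binary data can be used. Since $\eta\le4/7$, we truncate $\hat\eta$ to $[0,4/7]$ and put

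$$
\hat p=\hat\eta/\{n-(n-1)\hat\eta\}. \tag{3}
$$

The *binary search design* is a form of the halving procedure of Sobel & Groll (1959). Let $m=\lceil\log_2\{\delta^{-1}\log(1/\delta)\}\rceil$ and form $\lfloor J/(m+1)\rfloor$ disjoint groups of size $2^m$; this is possible if $N\ge2J/\delta$. Test each group, and locate one case in each positive group by $m$ halvings.

### 2·3. Estimation in the single-index model

Suppose that

$$
p(x)=\delta\, g(\beta^{\mathrm T}x),\qquad X\sim \mathrm N(0,I_d),\qquad\|\beta\|=1,\qquad d\ge2, \tag{4}
$$

with $g$ unknown and nondecreasing. For Gaussian covariates, $E\{p(X)X\}$ is proportional to $\beta$ (Brillinger, 1983). With the array design we therefore take $\hat\beta$ to be the sum of the covariate vectors of the cases kept, scaled to unit length. Here and below, a zero sum is replaced by a fixed unit vector.

If the covariates are known before pooling, we can instead make each pool homogeneous in a few random directions. Fix $\xi\in(0,1]$ and put

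$$
L=\lfloor(\xi\log N)/2\rfloor,\qquad \alpha=2^{-L},\qquad J_1=\lfloor J/24\rfloor,\qquad M=\lfloor N\delta\alpha/2\rfloor .
$$

Independently for $j=1,\ldots,J_1$, draw a uniformly distributed orthonormal system $o_{j1},\ldots,o_{jL}$ in $\mathbb R^d$, and define

$$
\mathcal C_j=\{x:o_{jl}^{\mathrm T}x>0\text{ for all }l\},\qquad U_j=o_{j1}+\cdots+o_{jL}.
$$

An individual whose covariates lie in at most $M$ of these cones is assigned to at most one of them, each having probability $1/M$. Other individuals are not assigned. For each cone receiving at least $n=\lfloor1/\delta\rfloor$ individuals, test the pool of the first $n$. Take $\hat\beta$ to be $\sum T_jU_j$, summed over the pools tested and scaled to unit length. We call this the *cone design*. It has one stage and $r=1$.

## 3. Information bounds

### 3·1. Blind designs

Consider a family $p_\theta$, with $\theta$ in an open subset of $\mathbb R^k$. It may be a parametric model or a submodel of a semi- or nonparametric one. We assume:

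(H1) the law of $X$ does not depend on $\theta$, and $p_\theta(x)\in(0,1)$ is continuously differentiable in $\theta$; at the parameter value considered, $p_\theta\le\delta$ and $W=\nabla_\theta\log p_\theta(X)$ has finite second moment.

Let $\mathcal I$ be the Fisher information matrix of the observed data, and let $\Sigma=\mathrm{var}(W\mid Y=1)$, the information in the covariates of one case. Call $u\in\mathbb R^k$ *prevalence-preserving* if $E\{u^{\mathrm T}\nabla_\theta p_\theta(X)\}=0$, or equivalently $E(u^{\mathrm T}W\mid Y=1)=0$. For such $u$, comparison with the complete data gives

$$
u^{\mathrm T}\mathcal I u\le\tfrac43N\delta\,u^{\mathrm T}\Sigma u. \tag{5}
$$

Finally, put $\lambda_*=1/\log_2\{(1-\delta)/\delta\}$.

**Theorem 1.** *Assume (H1). For every blind $r$-design, every general assay and every prevalence-preserving $u$, we have $u^{\mathrm T}\mathcal Iu\le\nu\,u^{\mathrm T}\Sigma u$ for each of the following values of $\nu$:*

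*(i) $\nu=J\delta/(1-\delta)$, if $r=1$;*

*(ii) $\nu=100\,J\lambda_r$;*

*(iii) $\nu=J\lambda_*$.*

*Conversely, suppose that $\delta\to0$, $\bar p/\delta$ is bounded away from zero, $J/\log(1/\delta)\to\infty$ and $N\ge2J/\delta$. With a perfect assay, the binary search design satisfies $u^{\mathrm T}\mathcal Iu\ge\{1-o(1)\}J\lambda_*\,u^{\mathrm T}\Sigma u$, uniformly in $u$.*

The restriction on $u$ is necessary, because the prevalence itself can be estimated more accurately. In a logistic model, any change in the slopes becomes prevalence-preserving after a suitable change in the intercept. The theorem therefore bounds the efficient information for the slopes.

When $p\equiv\delta$, testing $J$ individuals gives equality in (i). At that point no choice of sizes for $J$ disjoint random pools improves on individual testing. For $\delta=1/100$, such pools need at least 99 tests to supply the information of one case, and no blind design can manage with fewer than 6·6.

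### 3·2. Designs that use the covariates

A design that knows the covariates can sort individuals, select extreme ones, or estimate $\theta$ as it proceeds and pool by estimated risk. To cover all these possibilities we add two conditions:

(H2) $E\exp\{(u^{\mathrm T}W)^2/\sigma^2\}\le2$ for every unit vector $u$;

(H3) $N\ge\max(J,1/\delta)$.

Write $W_i$ for the value of $W$ for individual $i$.

**Theorem 2.** *Assume (H1)–(H3). For every $r$-design and every Boolean assay:*

*(i) for $l=1,\ldots,k$, the sum of the $l$ largest eigenvalues of $\mathcal I$ is at most $C\sigma^2J(l\lambda_r+\log N)$, where $C$ is an absolute constant;*

*(ii) for every $\epsilon>0$, with $C_\epsilon$ depending only on $\epsilon$,*

$$
\mathrm{tr}(\mathcal I)\le(1+\epsilon)\,J\lambda_*\,E\Big(\max_{i\le N}\|W_i\|^2\Big)+C_\epsilon\,\sigma^2J\log N .
$$

By (i), all but $\lambda_r^{-1}\log N$ of the eigenvalues are $O(\sigma^2J\lambda_r)$, the order available to blind designs. Condition (H2) holds with bounded $\sigma$ in logistic models with uniformly sub-Gaussian covariates. It fails to do so for the normalised local perturbations of low-dimensional smoothing, which is the setting where Delaigle & Hall (2012) found large gains from homogeneous pooling.

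The constant in (ii) is sharp. Take a logistic model with $X$ uniform on $\{-1,1\}^d$ and $\theta$ the vector of slopes. Then $W=\{1-p(X)\}X$, so $\|W\|^2\le d$ and $\mathrm{tr}(\Sigma)\ge(1-\delta)^2d-\delta/\bar p$. Assume the conditions of the converse in Theorem 1, and let $d/\{\log N\log(1/\delta)\}\to\infty$. The largest value of $\mathrm{tr}(\mathcal I)$ over all designs is then

$$
\{1+o(1)\}\,Jd/\log_2(1/\delta).
$$

It is attained by binary search, which never consults the covariates.

## 4. Minimax properties

### 4·1. The single-index model

Fix $\kappa\in(0,1/4]$. In model (4), let $g$ range over the nondecreasing functions from $\mathbb R$ to $[0,1]$ with $g(1)-g(-1)\ge\kappa$. Define

$$
R_r=\inf\ \sup_{\beta,g}E\|\hat\beta-\beta\|^2,
$$

where the infimum is over all $r$-designs and all estimators, which may depend on $\delta$. Let $R_r^{\rm blind}$ be the same quantity for blind designs, and put

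$$
\nu_r^+=\min\{N\delta,\ J(\lambda_r+d^{-1}\log N)\}.
$$

We write $a\asymp b$ if $a/b$ is bounded above and below by positive constants.

**Theorem 3.** *Let the assay be perfect. With constants depending only on $\kappa$ and $\xi$:*

*(i) $R_r^{\rm blind}\asymp\min(1,d/\nu_r)$;*

*(ii) $R_r\ge c\min(1,d/\nu_r^+)$, where $c>0$;*

*(iii) $R_r\asymp\min(1,d/\nu_r^+)$ if either (a) $d\ge\lambda_r^{-1}\log N$, or (b) $d\ge\log N$ and $N\delta\ge\max(J,N^\xi)$.*

*The array design attains the rates in (i) and (iii)(a). The better of the array and cone designs attains the rate in (iii)(b).*

Under (a), a blind single-stage design is within a constant factor of the best sequential design with full knowledge of the covariates. If specimens can be divided freely, (a) requires only $d\ge e\log N\log(1/\delta)$. What improves the rate in this regime is the number of pools per specimen. When $N\delta\ge J$, raising $r$ from 1 to 2 multiplies $\nu_r$ by a factor of order $\delta^{-1/2}$.

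### 4·2. The fully nonparametric model

Fix $d\ge1$, $s>0$ and $K\ge1$. Let $X$ have an unknown density $f$ on $[0,1]^d$ with $1/K\le f\le K$. Let $p=\delta g$, where $g:\mathbb R^d\to[0,1]$ has Hölder norm of order $s$ at most $K$.

**Theorem 4.** *Let the assay be perfect. With the infimum taken over blind $r$-designs and all estimators,*

$$
\inf\ \sup_{f,g}\ \delta^{-2}E\int_{[0,1]^d}(\hat p-p)^2\ \asymp\ \min\big\{1,\ \nu_r^{-2s/(2s+d)}\big\},
$$

*where the constants depend only on $d$, $s$ and $K$. The rate is attained by the array design and the estimator (3), with $\hat\eta$ a local polynomial estimator.*

Since $\nu_1=\delta\min(N,J)$, no choice of pool sizes, weights or estimator gives $J$ disjoint random pools a better rate than $J$ individual tests.

## 5. Imperfect tests

Theorems 1 and 2 already allow errors. Accordingly, the lower bounds in Theorems 3(i) and 4 hold for every general assay, and that in Theorem 3(ii) holds for every Boolean assay.

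More can be said under the usual error model. Suppose that, independently across tests, a negative pool is reported positive with probability $p_1$ and a positive pool is reported negative with probability $p_2$, where $p_1,p_2\in(0,1/2)$ are fixed.

**Theorem 5.** *Under this error model:*

*(i) under the assumptions of Theorem 1, its upper bound also holds with $\nu=3J\delta\{(1-p_2)/p_1\}^r$;*

*(ii) there is a constant $C_0=C_0(p_1,p_2)$ such that parts (i)–(iii) of Theorem 3 remain true whenever $\delta\le1/12$ and $r\ge C_0\log(1/\delta)$, with constants that also depend on $p_1$ and $p_2$.*

With a fixed false positive rate and bounded $r$, blind designs are thus confined to the order $J\delta$. When $r$ is a large enough multiple of $\log(1/\delta)$, the error-free rates for the index are recovered. We have not determined the exact order for intermediate $r$.

## A. Technical arguments

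### A·1. Reduction to constant prevalence

Below, $C$ and $c$ are positive constants whose values may change. Assume (H1) and write $p_i=p_\theta(X_i)$. The complete-data score is $\sum_iW_i(Y_i-p_i)/(1-p_i)$. The likelihood of the results is a finite mixture over the statuses, so the observed score is the conditional expectation of the complete-data score given the data.

We generate the statuses in two steps, in a variant of the two-round exposure used by, for example, Gebhard et al. (2022). Fix $\epsilon\in[0,1/2]$. Give each individual, independently, a label $A_i\in\{0,1,*\}$ with

$$
\mathrm{pr}(A_i=*\mid X_i)=(1-\epsilon)p_i/\delta,\qquad \mathrm{pr}(A_i=1\mid X_i)=\epsilon p_i .
$$

Let $B_1,\ldots,B_N$ be independent $\mathrm{Be}(\delta)$ variables, independent of the covariates, the labels and $\omega$. Put $Y_i=B_i$ if $A_i=*$, and $Y_i=A_i$ otherwise. Then $(X_i,Y_i)$ has the correct law. Write $\mathcal X$, $\mathcal Y$, $A$, $B$ and $T$ for the vectors of covariates, statuses, labels, $B_i$s and results. We have

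$$
E\{I(A_i=*)(B_i-\delta)\mid\mathcal X,\mathcal Y,\omega\}=(1-\epsilon)(1-\delta)\,\frac{Y_i-p_i}{1-p_i},
$$

because the two sides agree when $Y_i=1$ and both have mean zero given $\mathcal X$.

Let $\pi_i=\mathrm{pr}(B_i=1\mid\mathcal X,A,\omega,T)$. If $A_i\ne*$, then $B_i$ does not affect $T$, so $\pi_i=\delta$. The data are a function of $(\mathcal X,A,\omega,T)$, and Jensen's inequality gives

$$
u^{\mathrm T}\mathcal Iu\le\frac1{(1-\epsilon)^2(1-\delta)^2}\,E\Big\{\sum_iu^{\mathrm T}W_i(\pi_i-\delta)\Big\}^2 . \tag{A1}
$$

Given $(\mathcal X,A,\omega)$, the experiment is a deterministic *protocol* acting on $B$. By this we mean that the earlier results determine a set $S_j$ and a binary function $\phi_j$ of the coordinates in $S_j$, that $T_j=\phi_j(B)$, and that no index lies in more than $r$ of the sets. We call a protocol *Boolean* if $\phi_j(B)=\max_{i\in S_j}B_i$, the empty maximum being zero. For a fixed protocol, $\pi_i=\mathrm{pr}(B_i=1\mid T)$.

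### A·2. What a protocol reveals about individuals

Fix a protocol. For each value of $T$ choose an arbitrary ordering $\prec$ of $\{1,\ldots,N\}$, and let $B_{\prec i}$ denote the coordinates preceding $i$. Define

$$
\rho_i=\mathrm{pr}(B_i=1\mid T,B_{\prec i}),\qquad Q=\sum_iE(\rho_i-\delta)^2,\qquad Q_0=\sum_iE(\pi_i-\delta)^2 .
$$

Since $\pi_i=E(\rho_i\mid T)$, we have $Q_0\le Q$.

**Lemma 1.** *(i) If $r=1$, then $Q_0\le J\delta(1-\delta)$. (ii) If $r\ge2$, then $Q\le53J\lambda_r$. (iii) For every $r$, $Q\le(1-\delta)^2J\lambda_*$.*

*Proof.* (i) The sets are disjoint. Given $T_1,\ldots,T_{j-1}$, the coordinates in $S_j$ are therefore independent $\mathrm{Be}(\delta)$, and their posterior law does not change after step $j$. Conditionally on $T_1,\ldots,T_{j-1}$,

$$
\sum_{i\in S_j}E(\pi_i-\delta)^2=\sum_{i\in S_j}\frac{\mathrm{cov}(B_i,T_j)^2}{\mathrm{var}(T_j)}\le\delta(1-\delta)
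$$

by Bessel's inequality; the left side is zero if $T_j$ is degenerate. Now sum over $j$.

(iii) Let $\mathrm{kl}(\rho,\delta)$ be the Kullback–Leibler divergence of $\mathrm{Be}(\rho)$ from $\mathrm{Be}(\delta)$, and let $H$ denote entropy. Apply the chain rule for each value of $T$. It shows that $\sum_iE\,\mathrm{kl}(\rho_i,\delta)$ is the mutual information between $B$ and $T$, so

$$
\sum_iE\,\mathrm{kl}(\rho_i,\delta)\le H(T)\le J\log2. \tag{A2}
$$

The refined Pinsker inequality of Ordentlich & Weinberger (2005) states that

$$
(1-2\delta)\,\mathrm{kl}(\rho,\delta)\ge(\rho-\delta)^2\log\{(1-\delta)/\delta\}.
$$

Part (iii) follows, since $1-2\delta\le(1-\delta)^2$.

(ii) For $x\in[30\delta,1]$, put $D(x)=\sum_iE\{\rho_iI(\rho_i\ge x)\}$. We bound $D(x)$ by deleting the well-predicted cases and describing them through the tests that they alter. This is an entropy version of an encoding device familiar from proofs of the switching lemma (Razborov, 1995).

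Let $B_i^-=B_iI(\rho_i<x)$. The expected number of ones deleted is $D(x)$. Along the sequence of sets and functions actually used, let $\Delta_j=I\{\phi_j(B)\ne\phi_j(B^-)\}$. By induction on $j$, the pair $(B^-,\Delta)$ determines $T$. Hence

$$
H(B)\le H(B^-)+H(\Delta)+H(B\mid B^-,T). \tag{A3}
$$

We bound the three terms in turn. First, if $P$ is the probability mass function of $B$, Gibbs' inequality gives

$$
H(B^-)\le-E\log P(B^-)=H(B)-D(x)\log\{(1-\delta)/\delta\}.
$$

Secondly, $\Delta_j=1$ only if $S_j$ contains a deleted index, so $E\sum_j\Delta_j\le rD(x)$. For $0<z\le1$, comparison with independent $\mathrm{Be}\{z/(1+z)\}$ variables gives

$$
H(\Delta)\le J\log(1+z)+rD(x)\log(1/z).
$$

Thirdly, reveal the coordinates of $B$ in the order $\prec$. If $\rho_i<x$, then $B_i=B_i^-$ is already known. Otherwise its conditional entropy is at most that of $\mathrm{Be}(\rho_i)$, and so at most $\rho_i\log(e/x)$. Thus

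$$
H(B\mid B^-,T)\le D(x)\log(e/x).
$$

Put $\ell=\log\{x/(4\delta)\}$, so that $\ell>2$. Since $(1-\delta)/e\ge1/4$, substitution in (A3) yields

$$
D(x)\{\ell-r\log(1/z)\}\le Jz .
$$

Take $t=\min(r,\ell)\ge2$ and $z=\exp(1-\ell/t)\le1$. The expression in braces then equals $t$, and

$$
D(x)\le eJ(4\delta/x)^{1/t}/t\le2eJ\lambda_r\,x^{-1/2}.
$$

Consequently

$$
\sum_iE\{\rho_i^2I(\rho_i\ge30\delta)\}=\int_0^1D\{\max(x,30\delta)\}\,dx\le4eJ\lambda_r,
$$

where $D(x)=0$ for $x>1$. For the remaining terms we use the elementary inequality

$$
(\rho-\delta)^2\le2\max(\rho,\delta)\,\mathrm{kl}(\rho,\delta). \tag{A4}
$$

By (A2), the terms with $\rho_i<30\delta$ contribute at most $60J\delta\log2$ to $Q$. Since $\delta\le\lambda_r$ and $4e+60\log2<53$, the proof is complete. ∎

### A·3. Proof of Theorem 1

Take $\epsilon=0$ in Section A·1. For a blind design the protocol does not depend on $\mathcal X$, so the $\pi_i$ are functions of $(A,B,\omega)$. Given $(A,B,\omega)$, the $X_i$ are independent, and those with $A_i=*$ have the law of $X$ given $Y=1$. For these indices $u^{\mathrm T}W_i$ has mean zero and variance $u^{\mathrm T}\Sigma u$; for the others $\pi_i=\delta$. Thus (A1) becomes

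$$
u^{\mathrm T}\mathcal Iu\le(1-\delta)^{-2}\,u^{\mathrm T}\Sigma u\,\sum_iE(\pi_i-\delta)^2 . \tag{A5}
$$

Lemma 1 now gives (i)–(iii); when $r=1$, (ii) follows from (i).

For the converse, let $Z$ be the sum of $u^{\mathrm T}\{W_i-E(W\mid Y=1)\}$ over the cases found by binary search. Their expected number is

$$
\nu=\lfloor J/(m+1)\rfloor\big(1-q_0^{2^m}\big)=\{1+o(1)\}J\lambda_* .
$$

Conditioning on $\mathcal Y$ shows that $E(Z^2)$ and the covariance of $Z$ with the complete-data score in direction $u$ both equal $\nu\,u^{\mathrm T}\Sigma u$. Since $Z$ is a function of the data, it has the same covariance with the observed score. The Cauchy–Schwarz inequality gives $u^{\mathrm T}\mathcal Iu\ge\nu\,u^{\mathrm T}\Sigma u$. ∎

### A·4. Protocols chosen after seeing the covariates

When the protocol depends on $\mathcal X$, the cross terms in (A1) no longer vanish. We control them simultaneously for all Boolean protocols. Throughout this section we assume (H3), and $V_1,\ldots,V_N$ are independent random vectors in $\mathbb R^k$ satisfying

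$$
E\exp(u^{\mathrm T}V_i)\le\exp(\tau^2\|u\|^2/2)\qquad(u\in\mathbb R^k). \tag{A6}
$$

Let $E_B$ denote expectation over $B$ with the $V_i$ held fixed. Define the *load* of a protocol to be $\Lambda=\sum_j\sum_{i\in S_j}B_i$.

**Lemma 2.** *There is a function $\Gamma\ge0$ of $V_1,\ldots,V_N$, with $E(\Gamma)\le\log2$, such that every Boolean protocol satisfies, for a suitable choice of the orderings defining $Q$,*

$$
E_B\Big\|\sum_iV_i(\pi_i-\delta)\Big\|^2\le Q\max_i\|V_i\|^2+C\tau^2\{E_B(\Lambda)\log N+\Gamma\}.
$$

The proof exposes the $B_i$ in one order and the $V_i$ in the reverse order, an idea suggested by tensorisation arguments for interactive protocols such as those of Hadar et al. (2019). Its sampling step is a form of Maurey's empirical method (Pisier, 1981).

*Proof. Step 1: ordering.* Condition on $T$. Call $i$ a *suspect* if it lies in a positive set and in no negative set. The nonsuspects are independent of one another and of the suspects. The suspects are distributed as independent $\mathrm{Be}(\delta)$ variables conditioned on each positive set containing a one. This event is increasing, so $\pi_i\ge\delta$ for every suspect.

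For integers $0\le a\le\log_2(1/\delta)$, let $\mathcal V_a$ be the set of suspects with $2^{-a-1}<\pi_i\le2^{-a}$, and put $\mathcal V_{\le a}=\mathcal V_0\cup\cdots\cup\mathcal V_a$. Let $\prec$ list the nonsuspects first and then the sets $\mathcal V_a$ in decreasing order of $a$, breaking ties by index. Everything that follows a member of $\mathcal V_a$ then lies in $\mathcal V_{\le a}$.

*Step 2: a variance identity.* Let $Z=\sum_iV_i(B_i-\delta)$. Given $T$, reveal the coordinates of $B$ in the order $\prec$. Revealing $B_i$ changes the conditional mean of $Z$ by $(B_i-\rho_i)(V_i+u_i)$, where $u_i=\sum_{l\succ i}c_{il}V_l$ and

$$
c_{il}=E_B(B_l\mid T,B_{\prec i},B_i=1)-E_B(B_l\mid T,B_{\prec i},B_i=0).
$$

We set $c_{il}=0$ if $\rho_i\in\{0,1\}$. For nonsuspects, $u_i=0$. Orthogonality of martingale differences gives

$$
\delta(1-\delta)\sum_i\|V_i\|^2=E_B\|E_B(Z\mid T)\|^2+\sum_iE_B\{\rho_i(1-\rho_i)\|V_i+u_i\|^2\}.
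$$

Now $\delta(1-\delta)-E_B\{\rho_i(1-\rho_i)\}=E_B(\rho_i-\delta)^2$. Put $\psi_i=(\|V_i\|^2-\|V_i+u_i\|^2)_+$, which depends on $B$ only through $(T,B_{\prec i})$. Since $E_B(\rho_i\psi_i)=E_B(B_i\psi_i)$, we obtain

$$
E_B\Big\|\sum_iV_i(\pi_i-\delta)\Big\|^2\le Q\max_i\|V_i\|^2+E_B\sum_iB_i\psi_i . \tag{A7}
$$

*Step 3: sampling.* Fix a value of $T$ and a nonempty $\mathcal V_a$. Draw $2^a$ independent copies of $B$ from its posterior law. For each $i\in\mathcal V_a$ that equals one in some copy, evaluate $\psi_i$ at the first such copy. Let $\Psi$ be the sum of these values.

Such a copy exists with probability $1-(1-\pi_i)^{2^a}\ge1-e^{-1/2}>1/3$. When it exists, its law is that of $B$ given $T$ and $B_i=1$. Writing $E'$ for expectation over the copies, and using $\pi_i\le2^{-a}$, we deduce that

$$
\sum_{i\in\mathcal V_a}E_B(B_i\psi_i\mid T)\le3\cdot2^{-a}E'(\Psi). \tag{A8}
$$

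*Step 4: a short description of $\Psi$.* Number the positive sets $1,\ldots,m$, and let $d_i\ge1$ be the number of them that contain the suspect $i$. Form a record consisting of:

(a) the integer $m$;

(b) the members of $\mathcal V_{\le a}$ in the order $\prec$, each followed by the list of positive sets containing it;

(c) for each copy, $m$ bits showing which positive sets contain a one outside $\mathcal V_{\le a}$, followed by the list of the members of $\mathcal V_a$ that equal one.

Consider a copy and an index $i\in\mathcal V_a$. Given $B_{\prec i}$, the coordinates from $i$ onwards are independent $\mathrm{Be}(\delta)$ variables, conditioned to place a one in each positive set that does not yet contain one. The record shows which sets these are and which of the remaining indices they contain. It therefore determines all the coefficients $c_{il}$ occurring in $\Psi$. So $\Psi$, as a function of $V_1,\ldots,V_N$, depends only on the record, whichever protocol produced it.

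Write each integer with $\lceil\log_2N\rceil$ bits, which suffices because $m\le J\le N$. Precede each list entry by a 1 and end each list with a 0. This gives a prefix-free binary code for all possible records. Let $|w|$ be the length of the codeword $w$, and $\Psi_w$ the corresponding function. The expected number of indices listed in (c) is $2^a\sum_{i\in\mathcal V_a}\pi_i\le|\mathcal V_a|$. Hence

$$
E'|w|\le C\log N\sum_{i\in\mathcal V_{\le a}}d_i+2^a(m+2). \tag{A9}
$$

*Step 5: a bound uniform over records.* For a fixed vector $u$, we have $\|V_i\|^2-\|V_i+u\|^2=-2u^{\mathrm T}V_i-\|u\|^2$. By (A6),

$$
E\exp\{(\|V_i\|^2-\|V_i+u\|^2)_+/(2\tau^2)\}\le2 .
$$

For fixed $w$, each $u_i$ is a fixed linear combination of vectors that come later in the order. Integrating out the $V_i$ one at a time, starting with the earliest, costs a factor of at most 2 for each term of $\Psi_w$. There are at most $|w|$ terms, so $E\exp\{\Psi_w/(2\tau^2)\}\le2^{|w|}$. Define

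$$
\Gamma=\log\Big[1+\sum_w4^{-|w|}\exp\{\Psi_w/(2\tau^2)\}\Big].
$$

The inequalities of Kraft and Jensen give $E(\Gamma)\le\log2$. By construction,

$$
\Psi_w\le2\tau^2(|w|\log4+\Gamma)\quad\text{for all }w. \tag{A10}
$$

*Step 6: summation over $a$.* For each suspect $i$, the sum of $2^{-a}$ over those $a$ with $i\in\mathcal V_{\le a}$ is at most $4\pi_i$. By (H3) there are at most $1+\log_2N$ values of $a$, and $m\ge1$ whenever there is a suspect. Combining (A8)–(A10),

$$
\sum_iE_B(B_i\psi_i\mid T)\le C\tau^2\Big\{\Big(\sum_{\text{suspects}}\pi_id_i+m\Big)\log N+\Gamma\Big\}.
$$

The sum over suspects equals $E_B(\Lambda\mid T)$, and $m\le\Lambda$. Averaging over $T$ and substituting in (A7) proves the lemma. ∎

We also need two simpler facts.

**Lemma 3.** *(i) There is a function $\Gamma'$ of $V_1,\ldots,V_N$, with $E(\Gamma')\le C\tau^2$, such that $\|\sum_{i\in S}V_i\|^2\le\Gamma'|S|(k+|S|\log N)$ for all sets $S$. (ii) Every Boolean protocol satisfies $E_B\{\sum_i(\pi_i-\delta)\}^2\le J$.*

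*Proof.* (i) The unit sphere has a $1/2$-net with at most $5^k$ points. Together with (A6), this gives $\mathrm{pr}(\|\sum_{i\in S}V_i\|^2>8\tau^2|S|y)\le5^ke^{-y}$. Take $y=x(k+|S|\log N)$ with $x\ge3$, and sum over nonempty $S$. There are at most $N^v$ sets of size $v$, so the total is at most $5e^{-x}$. Integrating this tail bound gives (i).

(ii) Carry out the protocol by inspecting single coordinates. If the current set contains a one already found, inspect nothing. Otherwise inspect its uninspected members in turn, stopping at the first one. The inspected values determine $T$ and include at most $J$ ones, and the other coordinates remain independent $\mathrm{Be}(\delta)$. Let $\mathcal E$ be the set of inspected indices. By Jensen's inequality and Wald's identities,

$$
E_B\Big\{\sum_i(\pi_i-\delta)\Big\}^2\le E_B\Big\{\sum_{i\in\mathcal E}(B_i-\delta)\Big\}^2=\delta(1-\delta)E_B|\mathcal E|=(1-\delta)E_B\sum_{i\in\mathcal E}B_i\le J .\qquad∎
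$$

### A·5. Proof of Theorem 2

Use the construction of Section A·1 with $0<\epsilon\le1/2$. For a Boolean assay, $(\mathcal X,\omega)$ and the true pool statuses $Y_1^*,\ldots,Y_J^*$ determine the data. We may therefore condition on these statuses in place of $T$ when defining the $\pi_i$, and (A1) still holds.

Given $(\mathcal X,A,\omega)$, a pool containing a label 1 is known to be positive, and we replace it by the empty set. From every other pool we remove the members with label 0. What remains is a Boolean protocol acting on $B$.

Its load is small, however large the original pools are. Indeed, given $(\mathcal X,\mathcal Y,\omega)$ the pools are fixed, and each case has label 1 independently with probability $\epsilon$. A pool containing $v$ cases thus contributes $v(1-\epsilon)^v\le1/\epsilon$ to the expected load. Hence

$$
E(\Lambda)\le J/\epsilon. \tag{A11}
$$

Put $V_i=W_i-E(W)$. Condition (H2) implies that $\|E(W)\|\le\sigma$ and that (A6) holds with $\tau=C\sigma$ (Vershynin, 2018, Proposition 2.5.2 and Lemma 2.6.8). The $V_i$ are independent of $B$. By (A1) and Lemma 3(ii),

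$$
(1-\epsilon)^2(1-\delta)^2\,\mathrm{tr}(\mathcal I)\le(1+\epsilon)E\Big\|\sum_iV_i(\pi_i-\delta)\Big\|^2+(1+\epsilon^{-1})\sigma^2J. \tag{A12}
$$

Lemma 2 holds for all Boolean protocols at once, so it applies even though the protocol depends on $\mathcal X$.

For part (ii), combine (A11), (A12), Lemma 2 and Lemma 1(iii) with the inequality $\|V_i\|^2\le(1+\epsilon)\|W_i\|^2+(1+\epsilon^{-1})\sigma^2$. This gives the stated bound with leading factor $(1+\epsilon)^2/(1-\epsilon)^2$, which suffices because $\epsilon$ can be taken arbitrarily small.

For part (i), take $\epsilon=1/2$. It is enough to treat $l=k$, since we can pass to the submodel spanned by the $l$ leading eigenvectors of $\mathcal I$. Lemma 3(i) gives $E\max_i\|V_i\|^2\le C\sigma^2(k+\log N)$. If $r\ge2$, the result then follows from (A11), (A12), Lemma 2 and Lemma 1(ii).

If $r=1$, the sums $\sum_{i\in S_j}V_i(\pi_i-\delta)$ are martingale differences. For $|S_j|=v\ge1$, the conditional expected squared norm of the $j$th difference is

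$$
\Big\|\sum_{i\in S_j}V_i\Big\|^2\frac{\delta^2(1-\delta)^v}{1-(1-\delta)^v}
\le\Gamma'v(k+v\log N)\min\Big(\frac\delta v,\frac2{v^2}\Big)\le\Gamma'(k\delta+2\log N).
$$

Here we used $(1-\delta)^{-v}-1\ge\max\{v\delta,(v\delta)^2/2\}$. Sum over $j$, recall that $\lambda_1=\delta$, and apply (A12). ∎

### A·6. Proofs of Theorems 3 and 4

*Lower bounds.* We use the van Trees inequality (Gill & Levit, 1995), with independent squared-cosine priors on $[-b,b]$. If the likelihood is continuously differentiable on $[-b,b]^k$, it gives, for any estimator,

$$
\sup_\theta E\|\hat\theta-\theta\|^2\ge\frac{k^2}{\sup_\theta\mathrm{tr}(\mathcal I)+10k/b^2}. \tag{A13}
$$

The condition holds here, since the likelihood is a polynomial in the $p_\theta(X_i)$ and its support does not depend on $\theta$.

For Theorem 3, let $g$ be the logistic distribution function, for which $g(1)-g(-1)>1/4$. Put $k=d-1$, $b=(4k)^{-1/2}$ and $\beta(\theta)=\{(1-\|\theta\|^2)^{1/2},\theta^{\mathrm T}\}^{\mathrm T}$. The Jacobian $\dot\beta$ has columns orthogonal to $\beta$ and squared operator norm at most $4/3$. We have

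$$
W=\{1-g(\beta^{\mathrm T}X)\}\,\dot\beta^{\mathrm T}X,
$$

where $\dot\beta^{\mathrm T}X$ is centred, Gaussian and independent of $(\beta^{\mathrm T}X,Y)$. So every direction is prevalence-preserving, $\mathrm{tr}(\Sigma)\le4k/3$, and (H2) holds with an absolute constant $\sigma$.

For blind designs, (5) and Theorem 1 give $\mathrm{tr}(\mathcal I)\le Ck\nu_r$. For arbitrary designs under (H3), (5) and Theorem 2 give $\mathrm{tr}(\mathcal I)\le Ck\nu_r^+$. The lower bounds now follow from (A13). If (H3) fails, (5) alone suffices: either $J>N$ and $\nu_r^+=N\delta$, or $N\delta<1$ and (A13) is bounded away from zero.

For Theorem 4, let $f$ be uniform and $1/h=\lceil\nu_r^{1/(2s+d)}\rceil$. Divide $[0,1]^d$ into $k=h^{-d}$ cubes with lower corners $x_l$. Take a smooth nonzero function $\varphi$, supported in $(0,1)^d$, with $\int\varphi=0$. For $\theta\in[-1,1]^k$, put

$$
g_\theta(x)=\tfrac12+ch^s\sum_l\theta_l\,\varphi\{(x-x_l)/h\}.
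$$

For small $c$ these functions belong to the class and lie between $1/4$ and $3/4$. All directions are prevalence-preserving, and $\mathrm{tr}(\Sigma)\le Ch^{2s}$. Hence $\mathrm{tr}(\mathcal I)\le C\nu_rh^{2s}\le Ck$, and the right side of (A13) is at least $ck$. Projecting $\hat p/\delta-1/2$ onto the $k$ orthogonal perturbations shows that the risk is at least $ch^{2s+d}k=ch^{2s}$.

*Upper bound in Theorem 4.* The function $\eta$ in (2) has bounded Hölder norm, because $n\delta\le1$. The density of $X^\circ$ is proportional to $\{1+(n-1)p\}f$, so it is bounded above and below on $[0,1]^d$.

Under these conditions, Theorem 3.2 of Audibert & Tsybakov (2007) provides a local polynomial estimator based on $v\ge1$ observations such that, for almost all $x$ and all $y>0$,

$$
\mathrm{pr}\{|\hat\eta(x)-\eta(x)|\ge y\}\le C\exp\{-cv^{2s/(2s+d)}y^2\}.
$$

Its mean integrated squared error is thus at most $C(1+v)^{-2s/(2s+d)}$, and this also holds for $v=0$ with $\hat\eta=0$. The number $v$ of pairs kept is binomial with $G$ trials and success probability at least $1/e$. So $E\{(1+v)^{-1}\}\le e/(G+1)\le6e/\nu_r$. Finally, $n\delta\ge3/4$, so the map in (3) from $\hat\eta$ to $\hat p/\delta$ has a bounded Lipschitz constant on $[0,4/7]$. Jensen's inequality completes the proof.

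*The array design in Theorem 3.* Suppose that $\zeta_1,\ldots,\zeta_v$ are independent and identically distributed with mean $\gamma\beta$, where $\gamma>0$. Let $\bar\zeta$ be their average and $\hat\beta$ its normalisation. Since $\|\hat\beta-\beta\|\le2\|\bar\zeta-\gamma\beta\|/\gamma$,

$$
E\|\hat\beta-\beta\|^2\le\frac{4E\|\zeta_1\|^2}{v\gamma^2}. \tag{A14}
$$

For each group, let $\zeta$ be the covariate vector of its case if it has exactly one, and zero otherwise. With $Z$ standard normal,

$$
E(\zeta)=n\delta q_0^{n-1}E\{Zg(Z)\}\,\beta,\qquad E\|\zeta\|^2\le n\delta d\le d .
$$

Monotonicity gives $E\{Zg(Z)\}\ge\kappa\,\mathrm{pr}(Z>1)$. By (A14) the risk is at most $Cd/G$, and it never exceeds 4. This proves (i). It also proves (iii)(a), because there $\nu_r^+\le2\nu_r$.

*The cone design in Theorem 3.* Under (b) we have $\nu_r=J\lambda_r$, so it remains to show that the cone design has risk at most $Cd^2/(J\log N)$. We may assume that $J$, and hence $N$, exceeds a constant depending on $\xi$, since otherwise the bound is trivial. Then $1\le L\le d$, $L\asymp\log N$, and

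$$
M\ge N\delta\alpha/4\ge\max(6J_1\alpha,\ N^{\xi/2}/4).
$$

Each cone has Gaussian measure $\alpha$. Compare the design with an ideal experiment in which each individual is assigned to cone $j$ with probability $\alpha/M$, independently of the cones, and then receives covariates distributed as $X$ given $X\in\mathcal C_j$.

Let $m(x)$ be the number of cones containing $x$. Given the cones, consider the assignment of one individual together with its covariates if assigned. Its laws in the two experiments differ in total variation by $E[m(X)I\{m(X)>M\}]/M$. For $x\ne0$, $m(x)$ is binomial with parameters $J_1$ and $\alpha$, so $\mathrm{pr}\{m(x)>M\}\le(eJ_1\alpha/M)^M\le2^{-M}$. The laws of $\hat\beta$ in the two experiments therefore differ by at most $NJ2^{-M}\le1/N$.

In the ideal experiment, the number assigned to each cone is binomial with mean at least $2n\ge8$. By Chebyshev's inequality, each cone is tested with probability at least $1/2$. These events are pairwise negatively correlated, because the counts are multinomial. Hence at least $J_1/4$ cones are tested, except with probability at most $4/J_1$. Given the assignments, the vectors $\zeta_j=T_jU_j$ of the tested cones are independent and identically distributed, with $\|\zeta_j\|^2\le L$. Their mean is invariant under orthogonal maps fixing $\beta$, so it has the form $\gamma\beta$.

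To bound $\gamma$, drop the index $j$ and put

$$
a_l=o_l^{\mathrm T}\beta,\qquad p_{\mathcal C}=E\{p(X)\mid X\in\mathcal C\},\qquad F(y)=1-(1-y)^n .
$$

Then $\gamma=\sum_lE\{a_lF(p_{\mathcal C})\}$. Given $X\in\mathcal C$, the index $\beta^{\mathrm T}X$ is distributed as $\sum_la_l|Z_l|+(1-\sum_la_l^2)^{1/2}Z_0$, with $Z_0,\ldots,Z_L$ independent and standard normal. Let $\mathcal C'$ be the cone obtained by reversing $o_l$. Monotonicity of $g$ gives $a_l(p_{\mathcal C}-p_{\mathcal C'})\ge0$. By symmetry, and since $F'\ge n/e$ on $[0,\delta]$,

$$
E\{a_lF(p_{\mathcal C})\}=\tfrac12E[a_l\{F(p_{\mathcal C})-F(p_{\mathcal C'})\}]\ge(n/e)\,E(a_lp_{\mathcal C}).
$$

Average over the signs of the other vectors of the system, and let $\Phi$ be the standard normal distribution function. Then

$$
E(a_lp_{\mathcal C})=E\{a_l\,p(X)\,\mathrm{sign}(o_l^{\mathrm T}X)\}
=\delta E\Big(|a_l|\,g(Z)\Big[2\Phi\Big\{\frac{|a_l|Z}{(1-a_l^2)^{1/2}}\Big\}-1\Big]\Big),
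$$

where $Z$ is standard normal and independent of $a_l$. Pair $Z$ with $-Z$, keep only $Z>1$, and use $2\Phi(a)-1\ge a\{2\Phi(1)-1\}$ for $0\le a\le1$. The last expression is then at least $\delta\kappa E(a_l^2)/10=\delta\kappa/(10d)$.

Thus $\gamma\ge\kappa L/(40d)$. By (A14) the risk is at most $Cd^2/(JL)+C/J+C/N\le Cd^2/(J\log N)$. ∎

### A·7. Proof of Theorem 5

(i) Repeat the proof of (A5), but leave the assay noise out of the conditioning that defines the $\pi_i$. Given the labels and the auxiliary randomisation, a sequence of results fixes the pools, and its probability given $B$ is a product over the tests. Changing $B_i$ from 0 to 1 multiplies this probability by at most $b^r$, where $b=(1-p_2)/p_1$. Hence $\pi_i\le\delta b^r$.

Inequality (A2) remains valid for random results, and by convexity it holds with $\pi_i$ in place of $\rho_i$. So (A4) gives $\sum_iE(\pi_i-\delta)^2\le2J\delta b^r\log2$, and (A5) yields the claim.

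(ii) The lower bounds are unchanged. For the cone design, replace $F$ by $p_1+(1-p_1-p_2)F$.

In place of the array, let each member of a group of $n=\lfloor1/\delta\rfloor$ join each of $m$ pools independently with probability $1/2$. Here $m=\lceil2\chi^{-2}\log(2n)\rceil$ and $\chi=(1-p_1-p_2)/2$. For suitable $C_0$ we have $m\le r$ and $m\le C/\lambda_r$, so $\lfloor c\nu_r\rfloor$ groups can be tested. From each group select the member whose membership vector agrees with the results most often, breaking ties by index. Let $\zeta$ be that member's covariate vector.

If the group has exactly one case, each result agrees with that case with probability $1/2+\chi$, and with any other member with probability $1/2$. By Hoeffding's inequality, the case is selected with probability at least $1-n\exp(-m\chi^2/2)\ge1/2$. The selected member is therefore a case with probability $p^\circ\ge n\bar p/(2e)$. Selection is independent of the covariates given the statuses, so

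$$
E(\zeta)=\frac{p^\circ-\bar p}{\bar p(1-\bar p)}\,\delta E\{Zg(Z)\}\,\beta,\qquad E\|\zeta\|^2\le d\max(\delta/\bar p,\,4/3).
$$

Since $n\ge12$, the fraction is at least $n/(2e)-1\ge n/12$. Also $\bar p\ge\delta\kappa\,\mathrm{pr}(Z>1)$. Inequality (A14) now gives the risk bound $C\min(1,d/\nu_r)$. ∎
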